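# A short proof of the Markov property for networks with genetic effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** When random genetic effects are included as a node in a causal graph, network reconstruction rests on the global Markov property: d-separation must imply conditional independence. Kruijer et al. (2020) obtained this from the equivalence of the local, global and factorization properties of directed graphs, a theorem that contains most of the work.

Here we give a direct proof in two short steps: (1) the relevant nodes are coloured red and blue, by an argument about a single edge, and (2) the structural equations are evaluated in order, which keeps the two colours conditionally independent. The proof starts from the original path definition of d-separation, and uses no densities, factorizations or moral graphs. It covers singular genetic covariances, and applies unchanged to nonlinear and non-Gaussian models.

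## 1 Introduction

Directed graphs have been used to describe relations among traits since Wright [1], and Gianola and Sorensen [2] added random genetic effects to the corresponding equations. Kruijer et al. [3] collect these effects in one extra node. Their main theorem (Theorem 1; we follow the numbering of the manuscript of January 4, 2019) is that the resulting graph has the global Markov property. This is the basis of their reconstruction algorithm pcgen.

There are two classical routes to such a result. Verma and Pearl [4] use an induction over all d-separation statements of a graph. Lauritzen et al. [5], [6] translate d-separation into separation in an undirected *moral* graph. The proof in [3] adds error nodes to the graph, checks the local Markov property, and then cites the equivalence theorem of [6].

Later proofs often start from a reformulation of d-separation. Examples are the moral form in [7], and the disconnection of string diagrams in [8] or of proof-nets in [9]. The closest to our approach is the work of De Lara, Chancelier and Heymann [10], [11]. They split the conditioning set into two parts, and deduce conditional independence for variables on countable spaces. A related splitting of the noise variables is used for finite spaces in [12].

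Our proof borrows an idea from information theory: two parties with independent private data remain independent conditional on any public conversation between them [13], [14]. We show in a few lines that d-separation lets two such parties evaluate the structural equations while announcing exactly the conditioning variables.

**Overview of the paper**

Section 2 describes the model, section 3 states the results, and section 4 compares the argument with earlier ones. The proofs are in Appendix A, where sections A.2–A.4 form the complete proof of the main theorem.

## 2 Materials and methods

### 2.1 Genetic structural equation models

Suppose $p$ traits are measured on $n$ individuals. A genetic structural equation model (GSEM) is the system

$$\mathbf Y_j=\mathbf X\beta^{(j)}+\sum_{k=1}^p\lambda_{kj}\mathbf Y_k+\mathbf G_j+\mathbf E_j,\qquad j=1,\dots,p, \tag{1}$$

where all terms are $n\times1$ vectors and $\mathbf X\beta^{(j)}$ is fixed. Write $\mathbf G=[\mathbf G_1\cdots\mathbf G_p]$ and $\mathbf E=[\mathbf E_1\cdots\mathbf E_p]$. Assumptions 1–4 of [3] are as follows:

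1. Every trait is observed on every individual, and errors propagate as in (1).
2. The edges $Y_k\to Y_j$ with $\lambda_{kj}\ne0$ form a directed acyclic graph (DAG).
3. $vec(\mathbf E)\sim N(0,\Sigma_E\otimes I_n)$, with $\Sigma_E$ diagonal and positive definite.
4. $vec(\mathbf G)\sim N(0,\Sigma_G\otimes K)$, independently of $\mathbf E$.

Both $\Sigma_G$ and the relatedness matrix $K$ may be singular. The DAG $\mathcal G$ is obtained by adding a node $G$, which represents the whole matrix $\mathbf G$, and an edge $G\to Y_j$ whenever $\Sigma_G[j,j]>0$.

### 2.2 A GSEM as a recursive system

A *recursive system* on a finite DAG consists of random variables

$$W_v=f_v(W_{pa(v)},\varepsilon_v), \tag{2}$$

one for each node $v$. Here $pa(v)$ is the set of parents of $v$, the $f_v$ are measurable, and the noise variables $\varepsilon_v$ are mutually independent. For a set of nodes $A$ we write $W_A=(W_v)_{v\in A}$.

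A GSEM is a recursive system on $\mathcal G$. Take $W_G=\varepsilon_G=\mathbf G$, and at the node $Y_j$ take the variable $\mathbf Y_j$ with noise $\mathbf E_j$. These $p+1$ noise variables are independent by assumptions 3 and 4. If the edge $G\to Y_j$ is absent, then $\mathbf G_j=0$ almost surely and can be dropped, so (1) has the form (2). Genetic correlations between traits or individuals are all internal to $\varepsilon_G$.

### 2.3 The skeleton stage of pcgen

The algorithm starts with the complete undirected graph on $G,Y_1,\dots,Y_p$. For $s=0,1,2,\dots$ it examines each remaining edge, together with each set $Y_S$ of $s$ other traits chosen among the current neighbours of one endpoint. It deletes $Y_j-Y_k$ if $\mathbf Y_j\perp\!\!\!\perp\mathbf Y_k\mid(\mathbf Y_S,\mathbf G)$, and $G-Y_j$ if $\mathbf Y_j\perp\!\!\!\perp\mathbf G\mid\mathbf Y_S$. In the *oracle* version these statements are decided without error.

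## 3 Results

### 3.1 The Markov property

The following statement contains Theorem 1 of [3].

**Theorem 1** *Consider a recursive system (2), and disjoint sets of nodes $A$, $B$ and $C$, where $C$ may be empty. If $C$ d-separates $A$ and $B$, then*

$$W_A\perp\!\!\!\perp W_B\mid W_C .$$

*Hence for every GSEM satisfying assumptions 1–4, the distribution of $(\mathbf G,\mathbf Y_1,\dots,\mathbf Y_p)$ has the global Markov property with respect to $\mathcal G$. In particular, $\mathbf Y_j\perp\!\!\!\perp\mathbf G\mid\mathbf Y_S$ if $Y_S$ d-separates $Y_j$ and $G$, and $\mathbf Y_j\perp\!\!\!\perp\mathbf Y_k\mid(\mathbf Y_S,\mathbf G)$ if $Y_S\cup\{G\}$ d-separates $Y_j$ and $Y_k$.*

To see the idea, take $G\to Y_1\to Y_2\to Y_3\to Y_4$ and $C=\{Y_2,Y_4\}$. A red party holds $\mathbf G,\mathbf E_1,\mathbf E_2$, and a blue party holds $\mathbf E_3,\mathbf E_4$. Red computes $\mathbf Y_1$ and $\mathbf Y_2$, and announces $\mathbf Y_2$. Blue then computes $\mathbf Y_3$ and $\mathbf Y_4$, and announces $\mathbf Y_4$. After each step the parties are independent given the announcements, so $\mathbf G\perp\!\!\!\perp\mathbf Y_3\mid(\mathbf Y_2,\mathbf Y_4)$. Lemma A.1 provides such a division of the nodes for every d-separation.

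### 3.2 Consistency

Theorem 2 of [3] is a consequence. For completeness we derive it in Appendix A.5.

**Theorem 2** *Suppose a GSEM satisfies assumptions 1–4 and is faithful, in the sense that each conditional independence of the two types in section 2.3 implies the corresponding d-separation in $\mathcal G$. Then oracle pcgen returns the skeleton of $\mathcal G$.*

## 4 Discussion

### 4.1 Origin of the ingredients

Theorem 1 is a known result, also in its general form; our contribution is the proof. The statement of Lemma A.1 is one direction of the edge-deletion test for d-separation ([15], Chapter 4), and corresponds to the splitting in [10] (Proposition 6). Marking the nodes reachable from $A$ is familiar from algorithms for d-separation [16]. Lemma A.2 is one of Dawid's elementary rules [17], and its repeated use is the public-conversation argument mentioned in the introduction. We have not seen the short proof of Lemma A.1 elsewhere, nor the combination of the two lemmas into a proof of the Markov property.

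### 4.2 Comparison with existing proofs

A fair comparison should count everything between the path definition of d-separation and the conditional independence.

- **Moralization** ([5], [6], and hence [3]). One obtains a factorization, restricts it to an ancestral set, transfers it to the moral graph, and proves the Markov property for undirected graphs. One must also turn a path in the moral graph into an unblocked path of the DAG, by rerouting it at colliders. Here one induction replaces the first four steps. No rerouting is needed, because we only extend a red path by a blue node, which cannot already lie on it.

- **Induction on the graph** [4]. One removes a childless node and distinguishes whether it lies in $A$, in $B$, in $C$ or in none of them. Auxiliary d-separations must then be proved and recombined with the semigraphoid rules. Here the sets and the colouring stay fixed, and each step applies the same lemma.

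- **Reformulated criteria** ([7]–[11]). Once the graph is split into two parts, the remaining argument can be brief. The passage from blocked paths to that splitting is then an additional result, such as Proposition 28 in [8]. Moreover, [7], [9] and [11] treat discrete variables, which excludes (1), while [8] uses Markov categories with conditionals.

- **Gaussian algebra.** Trek separation [18] gives more, namely all rank constraints on the covariance matrix, but relies on expansions of determinants in systems of paths.

### 4.3 Singular distributions and extensions

Avoiding densities is useful for a GSEM. With genetically identical replicates $K$ is singular, and so is $\Sigma_G$ when some trait has no direct genetic effect. In addition, the joint distribution of $(\mathbf G,\mathbf Y,\mathbf E)$ used in [3] always lies on a proper affine subspace. A proof through densities has to deal with these degeneracies, whereas here they play no role.

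Since only the form (2) is used, the proof also covers nonlinear relations between traits, non-Gaussian errors and trait-specific relatedness matrices.

## A Proofs of Theorems 1 and 2

### A.1 Definitions

A *path* is a sequence of one or more distinct nodes, in which consecutive nodes are joined by an edge of either direction. The edge $u\to v$ has *tail* $u$ and *head* $v$. An interior node of a path is a *collider* if it is the head of both its edges on the path, and a *non-collider* otherwise. The set $an(C)$ consists of $C$ and all its ancestors.

As in [3], a path is *blocked* by $C$ if it has a non-collider in $C$ or a collider outside $an(C)$. The set $C$ *d-separates* $A$ and $B$ if it blocks every path from $A$ to $B$.

For random variables, $P\perp\!\!\!\perp Q\mid Z$ means that for every bounded measurable $\phi$, the conditional expectation $E[\phi(Q)\mid P,Z]$ is almost surely a function of $Z$ alone. This is the usual equivalent form of the product definition ([19], Proposition 6.6), and is therefore symmetric in $P$ and $Q$.

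### A.2 Colouring the graph

**Lemma A.1** *Suppose $C$ d-separates $A$ and $B$, and let $N=an(A\cup B\cup C)$. The nodes can be coloured red and blue so that $A$ is red, $B$ is blue, and every parent of a node $v\in N$ lies in $C$ or has the colour of $v$.*

*Proof.* Call a path *good* if it starts in $A$, has all its colliders in $an(C)$, and uses no edge with tail in $C$. Colour a node red if a good path ends there, and blue otherwise.

The one-node paths show that $A$ is red. Every non-collider is the tail of an edge of its path, so good paths are not blocked, and $B$ is blue. Initial segments of good paths are good, so good paths contain only red nodes.

Consider an edge $u\to v$ with $u\notin C$ whose ends have different colours. Append it to a good path that ends at its red end. Since the added node is blue, the result is a path, and is not good. The only possible reason is that the red end has become a collider outside $an(C)$. Thus, for every such edge,

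$$u\text{ is blue},\qquad v\text{ is red},\qquad v\notin an(C). \tag{3}$$

It remains to exclude $v\in N$. In that case, since $v\notin an(C)$, there is a directed path $u\to v\to\cdots\to w$ that avoids $C$ and ends in $A\cup B$ (possibly $w=v$). If $w\in A$, the reversed path is good, so $u$ is red. If $w\in B$, the path leads from the red node $v$ to the blue node $w$, so one of its edges has a red tail and a blue head. Both cases contradict (3). ∎

### A.3 Computing and announcing a variable

**Lemma A.2** *If $P\perp\!\!\!\perp Q\mid Z$ and $T$ is a measurable function of $(P,Z)$, then*

$$(P,T)\perp\!\!\!\perp Q\mid Z\qquad\text{and}\qquad(P,T)\perp\!\!\!\perp Q\mid(Z,T).$$

*Proof.* The variables $(P,T,Z)$ and $(P,Z)$ generate the same $\sigma$-field, so $E[\phi(Q)\mid P,T,Z]=E[\phi(Q)\mid P,Z]$. This is a function of $Z$, and hence also of $(Z,T)$. ∎

### A.4 Proof of Theorem 1

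Colour the nodes as in Lemma A.1. The set $N$ contains the parents of all its nodes. List it as $v_1,\dots,v_m$, with parents before children. For $t=0,\dots,m$, define:

- $P_t$: the noise variables of all red nodes, and the $W_{v_i}$ with $i\le t$ and $v_i$ red;
- $Q_t$: the noise variables of all blue nodes, and the $W_{v_i}$ with $i\le t$ and $v_i$ blue;
- $Z_t$: the $W_{v_i}$ with $i\le t$ and $v_i\in C$.

We show by induction that

$$P_t\perp\!\!\!\perp Q_t\mid Z_t. \tag{4}$$

For $t=0$ this is the independence of the noise variables. Suppose (4) holds for some $t<m$. By symmetry we may assume that $v=v_{t+1}$ is red. Each parent of $v$ comes earlier in the list, and is red or lies in $C$. By (2), $W_v$ is therefore a function of $(P_t,Z_t)$. Lemma A.2 with $T=W_v$ now gives (4) for $t+1$, by its first conclusion if $v\notin C$ and its second if $v\in C$.

Finally, $W_A$ is part of $P_m$, $W_B$ is part of $Q_m$, and $Z_m=W_C$. Hence $W_A\perp\!\!\!\perp W_B\mid W_C$. The statements about a GSEM follow from section 2.2. ∎

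### A.5 Proof of Theorem 2

Adjacent nodes of $\mathcal G$ are never d-separated, so by faithfulness no true edge is deleted.

Order the nodes with $G$ first and parents before children. Let $u$ and $v$ be non-adjacent in $\mathcal G$, with $u$ before $v$, and let $Y_S$ be the set of traits that are parents of $v$. Put $C=Y_S$ if $u=G$, and $C=Y_S\cup\{G\}$ otherwise. Then $pa(v)\subseteq C$, $u\notin C$, and all nodes of $an(C)$ come before $v$.

Consider a path from $v$ to $u$. If it begins with $v\leftarrow w$, then $w$ is a non-collider in $C$. If it begins with $v\to w$, it cannot be directed throughout, because $u$ comes before $v$. Its first collider is then a descendant of $v$, and so lies outside $an(C)$.

Hence $C$ d-separates $u$ and $v$, and Theorem 1 gives $W_u\perp\!\!\!\perp W_v\mid W_C$. The nodes of $Y_S$ always remain neighbours of $v$, so the edge $u-v$ is deleted at the latest when $s=|S|$. ∎

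## References

1. Wright S (1921) Correlation and causation. Journal of Agricultural Research 20: 557–585.

2. Gianola D, Sorensen D (2004) Quantitative genetic models for describing simultaneous and recursive relationships between phenotypes. Genetics 167: 1407–1424.

3. Kruijer W, Behrouzi P, Bustos-Korts D, Rodríguez-Álvarez MX, Mahmoudi SM, et al. (2020) Reconstruction of networks with direct and indirect genetic effects. Genetics. doi:10.1534/genetics.119.302949.

4. Verma T, Pearl J (1988) Causal networks: semantics and expressiveness. Fourth Workshop on Uncertainty in Artificial Intelligence. arXiv:1304.2379.

5. Lauritzen SL, Dawid AP, Larsen BN, Leimer HG (1990) Independence properties of directed Markov fields. Networks 20: 491–505.

6. Lauritzen SL (1996) Graphical Models. Oxford University Press.

7. Henson J, Lal R, Pusey MF (2014) Theory-independent limits on correlations from generalised Bayesian networks. arXiv:1405.2572.

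8. Fritz T, Klingler A (2023) The d-separation criterion in categorical probability. arXiv:2207.05740.

9. Di Guardia R, Ehrhard T, Evrard J, Faggian C (2026) Bayesian networks and proof-nets: the proof-theory of Bayesian inference. arXiv:2602.04045.

10. De Lara M, Chancelier JP, Heymann B (2021) Topological conditional separation. arXiv:2108.03096.

11. Heymann B, De Lara M, Chancelier JP (2021) Causal inference theory with information dependency models. arXiv:2108.03099.

12. Garrabrant S, Mayer MG, Wache M, Lang L, Eisenstat S, Dell H (2024) Factored space models: towards causality between levels of abstraction. arXiv:2412.02579.

13. Maurer UM (1993) Secret key agreement by public discussion from common information. IEEE Transactions on Information Theory 39: 733–742.

14. Ahlswede R, Csiszár I (1993) Common randomness in information theory and cryptography. I. Secret sharing. IEEE Transactions on Information Theory 39: 1121–1132.

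15. Darwiche A (2009) Modeling and Reasoning with Bayesian Networks. Cambridge University Press.

16. Geiger D, Verma T, Pearl J (1989) d-Separation: from theorems to algorithms. Fifth Workshop on Uncertainty in Artificial Intelligence. arXiv:1304.1505.

17. Dawid AP (1979) Conditional independence in statistical theory. Journal of the Royal Statistical Society, Series B 41: 1–31.

18. Sullivant S, Talaska K, Draisma J (2010) Trek separation for Gaussian graphical models. Annals of Statistics 38: 1665–1685.

19. Kallenberg O (2002) Foundations of Modern Probability, second edition. Springer.
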